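# Best-Case Upper Bounds for Randomized Direct Search with Gaussian Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider direct-search heuristics in $\mathbb R^n$ that draw $\lambda$ isotropic Gaussian samples per iteration and then increase, decrease, or keep their step size. Let $q$ be the best probability with which a single sample around the starting point hits a given target set. A comparison with oblivious search, due to Jägersküpper, shows that about $\ln(1/q)/\ln(1+\lambda)$ iterations are necessary, whatever the objective function. We ask for which targets this many iterations suffice in the best case, that is, when the objective function and the available variances may be tailored to the target.

For every convex target the bound is attained up to an absolute constant. For a general Borel target it is attained once $q$ is multiplied by a noise-stability parameter. Some such correction is unavoidable: there are targets that require $\Omega(1/q)$ samples. If the step size may depend freely on the current point, however, every Borel target of positive volume can be hit in $O(1+\ln(n/q)/\ln(1+\lambda))$ expected iterations. The proof also gives a dimension-free reverse weak-type inequality for the centered Hardy–Littlewood maximal function of a set, which is sharp up to an absolute constant in high dimensions.

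*Key words:* direct search, evolution strategies, probabilistic analysis, martingales, maximal function

## 1. Introduction

A randomized direct-search method perturbs its current point, evaluates the objective function at the resulting samples, and selects a point from which to continue. Jägersküpper (2007c) bounded the speed of such methods by embedding every run in an exponentially growing tree of samples that does not depend on the objective function. He applied this to a ball around the optimum and found that $\Omega(n/\ln(1+\lambda))$ iterations are needed to halve the approximation error. For balls the bound is tight, as the analysis of evolution strategies on the distance function shows (Jägersküpper, 2007a,b).

The embedding works for every Borel target $S$. If no single sample around the starting point hits $S$ with probability above $q$, then the tree needs about $1/q$ nodes, and hence depth about $\ln(1/q)/\ln(1+\lambda)$. This suggests the converse question. *If blind sampling finds a target in $1/q$ trials, can a suitable objective function guide the search there in $O(\ln(1/q))$ trials?* The target may be a needle, a polytope with many facets, or a dust spread over many scales. An isotropic step cannot be aligned with such a set, and its variance must be fixed before its direction is seen.

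We answer the question for Gaussian sampling. All upper bounds on the expected number of iterations have the form
$$C_\lambda\Bigl(1+\frac{\ell}{\ln(1+\lambda)}\Bigr),$$
where $C_\lambda$ depends only on $\lambda$ and tends to $1$ as $\lambda\to\infty$. They are best-case bounds: the objective function and the variances are constructed from the target.

- For convex targets, $\ell=\ln(1/q)$ is achieved within Jägersküpper's framework (Theorem 4). Thus $q$ and $\lambda$ determine the best-case runtime up to an absolute constant, regardless of shape and dimension.
- For targets that are stable under resampling an $\varepsilon$-fraction of a near-optimal variance, $\ell=\ln(6/(\varepsilon q))$ is achieved in the same framework (Theorem 7).
- If the variance may be any measurable function of the current point, $\ell=\ln(13n/q)$ is achieved for every Borel target of positive volume (Theorem 9).
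- With only three outcomes of the step-size adaptation, some targets require $\Omega(1/q)$ samples for every objective function (Theorem 10). For fixed $\lambda$, this restriction therefore causes an exponential slowdown.

The third result rests on the growth of the set of points from which a given set is hit with probability above $\alpha$. In terms of the centered Hardy–Littlewood maximal operator $M$ over Euclidean balls, we obtain
$$|\{M1_A>\alpha\}|\ \ge\ \frac{|A|}{2000\,\alpha\ln(1/\alpha)}\qquad(0<\alpha\le 1/8)$$
for Borel sets $A$ of finite volume in every dimension. The logarithm cannot be removed from a dimension-free bound (Theorem 11).

Earlier upper bounds for isotropic search, such as those of Akimoto, Auger, and Glasmachers (2018) and Golovin et al. (2020), concern a prescribed spherical or well-conditioned objective. They address a different question and do not cover general targets. Our conversion of a sequence of sets into a runtime bound is the fitness-level method (Wegener, 2002). Choosing such sets as level sets of a conditional hitting probability is the idea of multilevel splitting; see Dean and Dupuis (2009) and Bréhier and Lelièvre (2019). Splitting watches a path and stops it when it crosses a level. A direct search sees only the endpoints of its steps, and this is the difficulty we have to overcome. The amplification of rare events by choosing among random steps was studied on graphs by Georgakopoulos, Haslegrave, Sauerwald, and Sylvester (2022).

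Reverse weak-type inequalities go back to Stein (1969). Later lower bounds for maximal operators are due to Ivanisvili, Jaye, and Nazarov (2017), Zbarsky (2019), and Lerner (2026). The level-set estimates known to us for balls and cubes use dyadic decompositions or Besicovitch coverings, and their constants deteriorate with $n$. We use a covering argument on the time axis of a Brownian path instead.

## 2. The Framework and the Oblivious Bound

Fix a Borel *target* $S\subset\mathbb R^n$ of positive volume and a starting point $x_0\notin S$. The letters $Z,Z',\dots$ denote independent standard normal vectors, and $|A|$ is the Lebesgue measure of a set $A$. Put
$$p_t(x,A):=\mathsf P\{x+\sqrt t\,Z\in A\},\qquad \gamma_t(A):=p_t(x_0,A),\qquad q:=\sup_{t>0}\gamma_t(S).$$
For Borel $A$, the function $p_t(x,A)$ is continuous in $(t,x)\in(0,\infty)\times\mathbb R^n$.

A *three-way heuristic* is a member of the framework of Jägersküpper (2007c) that uses Gaussian samples. It maintains a point $x$, initially $x_0$, and a parameter $\sigma>0$, which a fixed map $v$ translates into a positive variance. To minimize $f$, it repeats the following steps.

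(i) Draw $y_l:=x+\sqrt{v(\sigma)}\,Z_l$ for $l=1,\dots,\lambda$.

(ii) Evaluate $f$ at these points and replace $x$ by an element of $\{x,y_1,\dots,y_\lambda\}$.

(iii) Choose one of the outcomes "increase", "decrease", "keep", and update $\sigma$.

The choices in (ii) and (iii) may depend on the whole history. The new $\sigma$ is a function of the old one, the outcome, and possibly a fresh random seed. A *free heuristic* has no parameter $\sigma$ and takes the variance in (i) to be a function of $x$. All functions and rules are assumed measurable. Selection is *elitist* if (ii) picks a point with the smallest $f$-value.

The *runtime* $R$ is the number of iterations until $x\in S$ for the first time. The *best-case runtime* $R^*$ is the infimum of $\mathsf ER$ over all three-way heuristics and all objective functions.

We recall the oblivious tree, which will be needed again later. Draw the normal vectors and seeds of all iterations in advance. A *word* $w$ of length $i$ prescribes, for each of $i$ iterations, one of the $1+\lambda$ selections and one of the three outcomes. Following $w$ leads to a point $x_w$ and a parameter $\sigma_w$. Given the seeds, $\sigma_w$ is deterministic, and $x_w$ either equals $x_0$ or is isotropic normal with mean $x_0$. Hence $\mathsf P\{x_w\in S\}\le q$.

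Each point selected during the first $i$ iterations equals $x_w$ for some word of length $i$. With $b:=3+3\lambda$, the union bound gives $\mathsf P\{R\le i\}\le b^iq$. Summing $\mathsf P\{R>i\}\ge 1-b^iq$ over $0\le i\le\log_b(1/q)$ yields the following.

**Proposition 1 (after Jägersküpper, 2007c)** *For every target,*
$$R^*\ \ge\ \max\Bigl\{1,\ \frac{\ln(1/q)}{\ln(3+3\lambda)}-2\Bigr\}.$$

The original count is $1+3\lambda$ per iteration. We use $3+3\lambda$ so that a retained point may also change its $\sigma$. The difference is immaterial here.

## 3. General Upper Bounds

Let $0<\alpha<1$. An *$\alpha$-ladder of height $k$* consists of Borel sets $A_0=S,A_1,\dots,A_k$ with $x_0\in A_k$, and variances $t_1,\dots,t_k>0$, such that
$$p_{t_j}(x,A_{j-1})>\alpha\qquad\text{for all }x\in A_j,\ 1\le j\le k.$$
In a *free ladder*, $t_j$ may depend on $x$. The objective function of a ladder is $f(x):=\min\{j: x\in A_j\}$, with value $k+1$ outside all $A_j$. Its set of minimizers is exactly $S$.

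**Lemma 2** *Given an $\alpha$-ladder of height $k$, some elitist three-way heuristic satisfies $\mathsf ER\le k/(1-(1-\alpha)^\lambda)$ on its objective function. For a free ladder, the same holds with an elitist free heuristic.*

PROOF. Let $v(2^j):=t_j$ and start with $\sigma=2^k$. When $\sigma=2^j$, halve $\sigma$ if the selected point has $f(x)<j$, and keep it otherwise. Then $f(x)\le j$ always holds. If an iteration starts with $f(x)<j$, then $j$ decreases. If it starts with $f(x)=j\ge1$, each sample lies in $A_{j-1}$ with probability above $\alpha$. So $j$ decreases with probability at least $1-(1-\alpha)^\lambda$ in each iteration, and $j=0$ implies $x\in S$.

For a free ladder and $f(x)=j\geq 1$, use the first $t$ in a fixed enumeration of the positive rationals with $p_t(x,A_{j-1})>\alpha$. By continuity it exists and is a Borel function of $x$. Now $f(x)$ itself decreases with at least the same probability. □

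Throughout, write
$$L:=\ln(1/\alpha),\qquad \kappa:=\frac1{400\,\alpha L^2}.$$
In the runtime bounds we take $\alpha:=\min\{10^{-6},\ln(1+\lambda)/\lambda\}$, so that $L>13$ and $\kappa>10$. By Lemma 2, a ladder of height at most $1+\ell/\ln\kappa$ then gives
$$\mathsf ER\le C_\lambda\Bigl(1+\frac{\ell}{\ln(1+\lambda)}\Bigr),\qquad C_\lambda:=\frac{\max\{1,\ln(1+\lambda)/\ln\kappa\}}{1-\mathrm e^{-\alpha\lambda}}.\tag{1}$$
For large $\lambda$ we have $\mathrm e^{-\alpha\lambda}=1/(1+\lambda)$ and $\ln\kappa=\ln\lambda-O(\ln\ln\lambda)$. Thus $C_\lambda\to1$, and in particular $C_\lambda$ is bounded.

It remains to build short ladders. Let $(B_t)$ be a standard Brownian motion started at $x_0$, with its usual filtration $(\mathcal F_t)$. The *martingale of a pair $(A,T)$* is
$$N_t:=\mathsf P\{B_T\in A\mid\mathcal F_t\}=p_{T-t}(B_t,A)\quad(0\le t<T),\qquad N_T:=1_A(B_T).$$
It starts at $\gamma_T(A)$. It is almost surely continuous on $[0,T]$, where continuity at $T$ follows from martingale convergence.

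### Convex Targets

We use the theorem of Prékopa (1973) that every marginal of a log-concave function is log-concave.

**Lemma 3** *Let $A$ be a convex Borel set with $0<\gamma_T(A)\le\alpha<1/\mathrm e$. There is $T'\in(0,T)$ such that $A':=\{x:p_{T-T'}(x,A)>\alpha\}$ is convex and*
$$\gamma_{T'}(A')\ge\frac{\gamma_T(A)}{\mathrm e\,\alpha L}.$$

PROOF. Let $N$ be the martingale of $(A,T)$, let $g:=\gamma_T(A)$, and let $0<t<T$. By Prékopa's theorem $p_{T-t}(\cdot,A)$ is log-concave, so the set $\{(a,x):p_{T-t}(x,A)>\mathrm e^{-a}\}$ is convex. A second application shows that
$$\psi_t(a):=\mathrm e^{-a}\,\mathsf P\{N_t>\mathrm e^{-a}\}/g,\qquad a\ge0,$$
is log-concave. By Fubini's theorem, $\psi_t$ has integral $\mathsf EN_t/g=1$ and mean
$$m_t=1+\mathsf E[N_t\ln(1/N_t)]/g .$$
The right-hand side is continuous on $[0,T]$ by bounded convergence. It equals $1+\ln(1/g)>L$ at $t=0$ and $1<L$ at $t=T$.

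Choose $T'$ with $m_{T'}=L$, and let $\psi:=\psi_{T'}$. We make a standard entropy comparison. Jensen's inequality for the concave function $\ln\psi$, followed by the nonnegativity of relative entropy, gives
$$\ln\psi(L)\ \ge\ \int\psi\ln\psi\ \ge\ \int\psi(a)\ln\bigl(\mathrm e^{-a/L}/L\bigr)\,\mathrm da\ =\ -1-\ln L .$$
Since $\psi(L)=\alpha\,\gamma_{T'}(A')/g$, the claim follows. □

Let $S$ be convex and start from $(A_0,T_0):=(S,T)$. As long as $\gamma_{T_j}(A_j)\le\alpha$, Lemma 3 supplies a pair $(A_{j+1},T_{j+1})$, and we put $t_{j+1}:=T_j-T_{j+1}$. Each application multiplies $\gamma_{T_j}(A_j)$ by at least $1/(\mathrm e\alpha L)\ge\kappa$. So we reach $\gamma_{T_m}(A_m)>\alpha$ after $m\le\ln(1/\gamma_T(S))/\ln\kappa$ applications.

Adding $A_{m+1}:=\{x_0\}$ with variance $T_m$ completes a ladder. As $m$ is an integer, taking $\gamma_T(S)$ close enough to $q$ gives $m\le\ln(1/q)/\ln\kappa$. Together with (1) and Proposition 1, this proves:

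**Theorem 4** *For every $n$, every $\lambda$, and every convex target,*
$$\max\Bigl\{1,\frac{\ln(1/q)}{\ln(3+3\lambda)}-2\Bigr\}\ \le\ R^*\ \le\ C_\lambda\Bigl(1+\frac{\ln(1/q)}{\ln(1+\lambda)}\Bigr).$$
*Hence $R^*=\Theta(1+\ln(1/q)/\ln(1+\lambda))$ with absolute constants. If $\lambda\to\infty$ and $\ln(1/q)/\ln\lambda\to\infty$, then $R^*=(1+o(1))\ln(1/q)/\ln\lambda$.*

The small value of $\alpha$ is not needed here. For $\lambda=1$, the same construction with $\alpha=1/20$ gives $R^*\le20+23\ln(1/q)$.

### Noise-Stable Targets

For a general set, the moment at which $N$ reaches a given level is random, and the search cannot stop a step at that moment. The next lemma shows that $N$ tends to stay high for a while afterwards, so the moment need not be met exactly.

We use the hypercontractive inequality of Nelson (1973) in the following form. If $h$ is bounded and measurable, $0\le\rho\le1$, and $G=\mathsf E[h(\rho Z+\sqrt{1-\rho^2}Z')\mid Z]$, then $\|G\|_2\le\|h(Z)\|_{1+\rho^2}$.

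**Lemma 5** *Let $0<\alpha\le1/8$ and $\eta:=1/(2L)$. If $A$ is Borel, $p_s(y,A)\ge2\alpha$, and $0\le r\le\eta s$, then*
$$\mathsf P\{p_{s-r}(y+\sqrt r\,Z,A)>\alpha\}\ge1/11 .$$

PROOF. Take $h(z):=1_A(y+\sqrt s\,z)$ and $\rho^2:=r/s\le\eta$. Then $G=p_{s-r}(y+\sqrt rZ,A)$, and its mean is $g:=p_s(y,A)\geq 2\alpha$. Nelson's inequality gives
$$\mathsf EG^2\le g^{2/(1+\eta)}\le g^2\alpha^{-2\eta}=\mathrm e\,g^2 .$$
By the Paley–Zygmund inequality, $\mathsf P\{G>g/2\}\ge1/(4\mathrm e)>1/11$. □

We measure progress by a weight that rewards the martingale for becoming large early. If $N$ is the martingale of $(A,T)$ and $0<s\le T$, put
$$w(A,T,s):=s\cdot\mathsf P\Bigl\{\max_{t\le T-s}N_t\ge1/11\Bigr\}.$$

**Lemma 6** *Let $A$ be Borel with $\gamma_T(A)\le\alpha\le1/100$, and suppose $w:=w(A,T,s)>0$. There are $0<s'\le T'<T$ such that $A':=\{x:p_{T-T'}(x,A)>\alpha\}$ satisfies $w(A',T',s')\ge\kappa w$.*

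PROOF. Let $\tau\le\tau'$ be the first times at which $N$ reaches $2\alpha$ and $1/11$, with value $\infty$ if it never does. By optional stopping,
$$2\alpha\,\mathsf P\{\tau\le T-s\}=\mathsf E[N_{\tau'\wedge T};\,\tau\le T-s]\ \ge\ \frac{\mathsf P\{\tau'\le T-s\}}{11}=\frac{w}{11s}.$$
Put $\delta:=\eta/2=1/(4L)\le1/8$. For $i\ge0$ let
$$s_i:=(1+\delta)^is,\qquad \pi_i:=\mathsf P\{s_i\le T-\tau<s_{i+1}\}.$$
Then $\sum_i\pi_i\ge w/(22\alpha s)$ and $\sum_i1/s_i=(1+\delta)/(\delta s)$. Therefore some $i$ satisfies
$$s_i\pi_i\ge\frac{\delta}{1+\delta}\cdot\frac{w}{22\alpha}.$$
Set $T':=T-(1-\delta)s_i$ and $s':=\delta s_i$. Since $\pi_i>0$, we have $s_i\le T$, and so $0<s'\le T'<T$.

On the event that defines $\pi_i$, the number $r:=T'-\tau$ satisfies
$$s'\le r\le2\delta s_i\le\eta(T-\tau).$$
Apply Lemma 5 with $y=B_\tau$ and with $T-\tau$ in place of $s$. It gives $p_{T'-\tau}(B_\tau,A')\ge1/11$. Thus, on this event, the martingale of $(A',T')$ is at least $1/11$ at the time $\tau\le T'-s'$. Consequently
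$$w(A',T',s')\ge\delta s_i\pi_i\ge\frac{w}{352(1+\delta)\,\alpha L^2}\ge\kappa w.\qquad\square$$

For $0<\varepsilon<1$, call $S$ *$\varepsilon$-stable at variance $T$* if, with $Y:=x_0+\sqrt{(1-\varepsilon)T}\,Z$,
$$\mathsf P\{Y+\sqrt{\varepsilon T}Z''\in S\mid Y+\sqrt{\varepsilon T}Z'\in S\}\ge1/2 .$$
For the martingale $N$ of $(S,T)$, this says that $\mathsf EN_{(1-\varepsilon)T}^2\ge\gamma_T(S)/2$. Since $\mathsf EN_t^2\to\gamma_T(S)$ as $t\to T$, every target is $\varepsilon$-stable for some $\varepsilon>0$.

Suppose that $S$ is $\varepsilon$-stable at $T$. From $\mathsf EN_t^2\le\mathsf P\{N_t\ge1/11\}+\gamma_T(S)/11$ we get
$$w(S,T,\varepsilon T)\ge\varepsilon T\gamma_T(S)/3.$$
Build a ladder as in the convex case, using Lemma 6 in place of Lemma 3. The weight grows by a factor of at least $\kappa$ in each application and never exceeds $T$. The height is therefore at most $1+\ln(3/(\varepsilon\gamma_T(S)))/\ln\kappa$, and (1) yields:

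**Theorem 7** *If $\gamma_T(S)\ge q/2$ and the target $S$ is $\varepsilon$-stable at variance $T$, then*
$$R^*\le C_\lambda\Bigl(1+\frac{\ln(6/(\varepsilon q))}{\ln(1+\lambda)}\Bigr).$$
*In particular, Proposition 1 is tight up to a constant factor for such targets whenever $\varepsilon\ge q^{O(1)}$.*

### Arbitrary Targets and Free Step Sizes

For a free heuristic there is a canonical ladder. Define the *halo* of a Borel set $A$ as the open set
$$H(A):=\Bigl\{x:\sup_{t>0}p_t(x,A)>\alpha\Bigr\}.$$
Different points of the halo may use very different variances. The contributions of different scales can overlap, so they cannot simply be added.

We control the overlap by the one-sided maximal inequality of Riesz (1932). For measurable $E\subset[0,b]$ and $\theta>0$, it states that the set
$$U:=\{T\in(0,b]:\ |E\cap[a,T]|>\theta\,(T-a)\text{ for some }a\in[0,T)\}\tag{2}$$
satisfies $\theta|U|\le|E|$.

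**Lemma 8** *Let $0<\alpha\le1/8$. For every Borel set $A$, every $x_0\in\mathbb R^n$, and every $b>0$,*
$$\int_0^b\gamma_t(H(A))\,\mathrm dt\ \ge\ \frac1{2000\,\alpha L}\int_0^b\min\{\gamma_T(A),2\alpha\}\,\mathrm dT .$$

PROOF. Let $E:=\{t\in[0,b]:B_t\in H(A)\}$, and define $U$ by (2) with $\theta:=\eta/22=1/(44L)$. Rational values of $a$ suffice in (2), so the event $T\in U$ is jointly measurable in $T$ and the path.

Fix $T\in(0,b]$. Let $N$ be the martingale of $(A,T)$, and let $\tau$ be the first time with $N_\tau\ge2\alpha$. If $N_0\ge2\alpha$, then $\tau=0$. Otherwise $N$ either reaches the value $2\alpha$ before time $T$ or ends at $0$, and optional stopping applies. In both cases
$$\mathsf P\{\tau<T\}=\min\{\gamma_T(A),2\alpha\}/(2\alpha).$$

On $\{\tau<T\}$, let $X\in[0,1]$ be the fraction of the interval $[\tau,\tau+\eta(T-\tau)]$ that belongs to $E$. For $t<T$, the inequality $N_t>\alpha$ implies $t\in E$. So the strong Markov property and Lemma 5 give $\mathsf E[X\mid\mathcal F_\tau]\ge1/11$, and hence $\mathsf P\{X>1/22\mid\mathcal F_\tau\}\ge1/22$.

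If $X>1/22$, then $a=\tau$ witnesses $T\in U$. It follows that
$$\mathsf P\{T\in U\}\ge\min\{\gamma_T(A),2\alpha\}/(44\alpha).$$
Now integrate over $T$ and apply Riesz's inequality to each path:
$$\int_0^b\gamma_t(H(A))\,\mathrm dt=\mathsf E|E|\ \ge\ \theta\,\mathsf E|U|\ \ge\ \frac1{44^2\,\alpha L}\int_0^b\min\{\gamma_T(A),2\alpha\}\,\mathrm dT.\qquad\square$$

Return to the value of $\alpha$ used in (1). For $T_0>0$, consider the probability measure
$$\nu(A):=\frac1{T_0}\int_0^\infty \mathrm e^{-t/T_0}\gamma_t(A)\,\mathrm dt .$$
If $x_0\notin H(A)$, then $\gamma_T(A)\le\alpha$ for all $T$, and the minimum in Lemma 8 equals $\gamma_T(A)$. Integrating the lemma against $T_0^{-2}\mathrm e^{-b/T_0}\,\mathrm db$ then gives
$$\nu(H(A))\ge\frac{\nu(A)}{2000\,\alpha L}\ge\kappa\,\nu(A).$$
Let $A_0:=S$ and $A_{j+1}:=H(A_j)$. If $x_0$ lies in none of $A_1,\dots,A_m$, then $\kappa^m\nu(S)\le1$. So these sets form a free ladder of height at most $1+\ln(1/\nu(S))/\ln\kappa$.

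To estimate $\nu(S)$, let $T_0\le t\le(1+1/n)T_0$. Comparing densities gives
$$\gamma_t(S)\ge(T_0/t)^{n/2}\gamma_{T_0}(S)\ge\mathrm e^{-1/2}\gamma_{T_0}(S).$$
Hence $\nu(S)\ge\mathrm e^{-5/2}\gamma_{T_0}(S)/n$. Since $\mathrm e^{5/2}<13$, a suitable $T_0$ yields $\nu(S)\ge q/(13n)$.

The sets $A_j$ do not depend on $x_0$, and we have just seen that they cover $\mathbb R^n$. We may therefore use $f(x):=\min\{j\geq0:x\in A_j\}$ and the variance rule from Lemma 2 for all starting points at once. This proves:

**Theorem 9** *For every Borel set $S\subset\mathbb R^n$ of positive volume and every $\lambda$, there are a function $f$ whose set of minimizers is $S$ and an elitist free heuristic such that, from every starting point $x_0$,*
$$\mathsf ER\le C_\lambda\Bigl(1+\frac{\ln(13n/q)}{\ln(1+\lambda)}\Bigr),\qquad q=\sup_{t>0}p_t(x_0,S).$$

### A Target That Defeats Three-Way Adaptation

Theorem 9 fails for three-way heuristics. To see this, we spread a target over far more scales than the oblivious tree has step sizes.

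Let $x_0=0$. Fix an integer $Q\ge2$, and put
$$W:=(3+3\lambda)^Q,\qquad K:=32W,\qquad D:=KQ.$$
Let $\theta:=D^{-m}$, where the integer $m$ is so large that $17WK\sqrt\theta\le1/8$. For $j=1,\dots,K$ define
$$h_j:=\theta^j,\qquad F_j:=h_j\cdot\bigl([\tfrac12,\tfrac12+\tfrac1D)+\mathbb Z\bigr)\subset\mathbb R .$$
Let $S$ consist of the points whose first coordinate lies in $\bigcup_jF_j$. From now on we look only at first coordinates. We need two facts about a real normal variable $Y$ and a scale $h>0$.

(a) If $Y$ is centered, possibly with variance $0$, and $J\subset[1/4,3/4]$ is Borel, then $\mathsf P\{Y\in h(J+\mathbb Z)\}\le4|J|$. Indeed, the density of $Y/h$ is monotone between consecutive integers. On the middle half of such an interval it is thus at most four times the probability of the interval.

(b) If $Y$ has any mean and standard deviation at least $h_j$, then $\mathsf P\{Y\in F_j\}\le2/D$. Indeed, the density $\varphi$ of $Y/h_j$ is unimodal, so $\sum_{z\in\mathbb Z}\varphi(y+z)\le1+2\max\varphi<2$ for every $y$.

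By (a), $q\le4K/D=4/Q$. Membership in $F_j$ prescribes the $(mj+1)$-th digit in base $D$ of the fractional part. So the periodic set $\bigcup_jF_j$ has density $1-(1-1/D)^K\ge1/(2Q)$. Letting the variance tend to infinity shows that $q\ge1/(2Q)$.

Now take any three-way heuristic, any objective function, and $i\le Q$. Condition on the seeds. An *edge* of the oblivious tree leads from a point $x_w$, where $w$ has length less than $i$, to one of its $\lambda$ samples. There are at most $W$ edges. Each has a deterministic standard deviation $d$, and both of its ends are centered normal.

If $R\le i$, then some sample actually drawn in the first $i$ iterations lies in some $F_j$ while its parent does not. There are three possibilities for the corresponding edge.

*Case $d\ge h_j$.* Given the past, an actual sample lies in some $F_j$ with $h_j\le d$ with probability at most $2K/D$, by (b). The $\lambda i$ actual samples contribute at most $2\lambda i/Q$.

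*Case $\theta h_j\le d<h_j$.* For each edge, at most one $j$ satisfies this condition. By (a), all edges together contribute at most $4W/D\le1/8$.

*Case $d<\theta h_j$.* Either the displacement exceeds $\sqrt\theta\,h_j$ in absolute value, or the parent is within $\sqrt\theta\,h_j$ of the boundary of $F_j$. The first event has probability at most $\theta$ by Chebyshev's inequality. The second has probability at most $16\sqrt\theta$ by (a). All edges and all $j$ together contribute at most $17WK\sqrt\theta\le1/8$.

Thus $\mathsf P\{R\le i\}\le2\lambda i/Q+1/4$, which is at most $1/2$ for $i=\lfloor Q/(8\lambda)\rfloor$. On the other hand, Theorem 9 applies to the first coordinate with $n=1$. We have obtained the following separation.

**Theorem 10** *For all $n$, $\lambda$, and every integer $Q\ge2$, there is a target with $1/(2Q)\le q\le4/Q$ and the following properties. Every three-way heuristic, on every objective function, needs more than $Q/8$ samples with probability at least $1/2$. Some free heuristic, on a suitable objective function, has $\mathsf ER\le C_\lambda(1+\ln(26Q)/\ln(1+\lambda))$.*

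### The Volume of a Halo

Let $M1_A(x)$ be the supremum of $|A\cap V|/|V|$ over all Euclidean balls $V$ centered at $x$. An isotropic normal law is a mixture of uniform laws on concentric balls. Hence $H(A)\subset\{M1_A>\alpha\}$.

**Theorem 11** *Let $0<\alpha\le1/8$. For every $n$ and every Borel set $A\subset\mathbb R^n$ of finite volume,*
$$|\{M1_A>\alpha\}|\ \ge\ |H(A)|\ \ge\ \frac{|A|}{2000\,\alpha\ln(1/\alpha)}.$$
*If $n\ge2+\ln(2/\alpha)$, there is a bounded Borel set $A$ of positive volume with*
$$|\{M1_A>\alpha\}|\ \le\ \frac{30\,|A|}{\alpha\ln(1/\alpha)}.$$

PROOF. There is $T_1$ such that $p_T(x,A)\le(2\pi T)^{-n/2}|A|\le2\alpha$ for all $x$ and all $T\ge T_1$. For $b>T_1$, integrating Lemma 8 over $x_0\in\mathbb R^n$ gives
$$b\,|H(A)|\ge\frac{(b-T_1)\,|A|}{2000\,\alpha L}.$$
Divide by $b$ and let $b\to\infty$.

For the example we use the superharmonic function $g(x):=\min\{1,\|x\|^{2-n}\}$, a known fixed point of $M$ (cf. Korry, 2001). Let $V_r$ be the ball of radius $r$ around the origin, and let $\rho:=(2/\alpha)^{1/(n-2)}\le\mathrm e$. Partition $V_\rho$ into finitely many Borel cells of diameter at most $\delta$. In each cell choose a Borel subset whose volume is the integral of $g$ over the cell, and let $A$ be the union of these subsets. Then
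$$|A|=\int_{V_\rho}g=|V_1|\Bigl(1+\frac n2(\rho^2-1)\Bigr)\ \ge\ |V_1|\,n\ln\rho\ \ge\ |V_1|\,L .$$

Put $\rho':=2^{1/n}\rho$. Let $V$ be a ball that meets $A$ and whose center $x$ has $\|x\|\ge\rho'$. Its radius is at least $\rho'-\rho$. If $\delta$ is small enough, the cells meeting the boundary of $V$ therefore have total volume at most $\alpha|V|/2$, uniformly over all such balls. By superharmonicity,
$$\frac{|A\cap V|}{|V|}\le\frac1{|V|}\int_Vg+\frac\alpha2\le g(x)+\frac\alpha2\le\alpha .$$
So $\{M1_A>\alpha\}\subset V_{\rho'}$. Finally,
$$|V_{\rho'}|=2\rho^n|V_1|\le\frac{4\mathrm e^2|V_1|}{\alpha}\le\frac{30\,|A|}{\alpha L}.\qquad\square$$

## 4. Discussion and Conclusion

The oblivious bound uses only the number $q$ and ignores the geometry of the target. For convex targets and Gaussian sampling, Theorem 4 shows that this loses at most an absolute constant. Any substantially stronger lower bound for such a target, for instance a very elongated ellipsoid, must exploit the particular objective function or further restrict the heuristic.

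Our objective functions are built from the target, and we make no claim that they can be evaluated efficiently. They need not be irregular, however. Let $A$ be convex, let $x,x'\in H(A)$ be witnessed by the variances $d^2,d'^2$, and let $0\le a\le1$. The set
$$\frac{A-ax-(1-a)x'}{ad+(1-a)d'}$$
contains a convex combination of $(A-x)/d$ and $(A-x')/d'$. Log-concavity of the Gaussian measure thus shows that $H(A)$ is convex. For an open convex target, the iterated halos are also nested, and they contain the sets of the ladder used for Theorem 4. A free heuristic therefore attains the upper bound of that theorem from every starting point on a single quasiconvex objective function.

Jägersküpper (2007c) observed that his bound depends on the number of outcomes of the step-size adaptation. Theorem 10 shows that bounding this number is a real restriction on the algorithms. The proof works for any fixed number $a$ of outcomes, with $W=(a+a\lambda)^Q$.

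Some questions remain open. We have not determined whether the term $\ln n$ in Theorem 9 is necessary. Theorem 10 shows that $\varepsilon$ cannot be dropped from Theorem 7, but not that the dependence on $\varepsilon$ is optimal. Proposition 1 does not cover free heuristics, so we do not claim that Theorem 9 is optimal for each individual target. Finally, $q$ refers to Gaussian samples throughout. Other isotropic laws can hit some targets, such as thin shells around $x_0$, with much higher probability.
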